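# WARD: A Controllable Safeguard against Backdoor Attacks without Score Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

An inference-time backdoor defense should limit its false acceptance rate (FAR), the expected share of backdoored inputs among those it accepts. Hu et al. (2026) showed that their SAFER filter does so up to an error $O(n^{-\beta/(2\beta+2)}\sqrt{\log n})$ for $\beta$-Hölder score densities. Their theorem requires that backdoored inputs never enter a score region known in advance. We remove this requirement. Our defense, **WARD**, only needs some unknown member of a family of detectors to beat chance by a margin $\gamma$. For a family of VC dimension $d$, its excess FAR and its loss of power are both $O(\gamma^{-1}\sqrt{d/n})$. We prove that this rate is optimal up to logarithmic factors for every family with $d\ge3$, and up to constants for some families. If $d=\infty$, no defense makes both errors small. For Hölder densities the unknown detector may be any Borel set, and the rate improves to $n^{-\beta/(2\beta+1)}$, which is optimal up to $\log^2 n$. For effective single-target attacks, FAR control requires no assumption on the scoring function.

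## 1 Introduction

A backdoored language model behaves normally until an input contains the attacker's trigger. Detection-based defenses score each input and block the suspicious ones. In safety-sensitive deployments, the operator also needs to know how contaminated the accepted traffic is. This is difficult because the operator usually has clean examples and no examples of the attack.

Hu et al. (2026) formulated this task as FAR control and proposed SAFER. With $n_0$ clean calibration inputs and $n_1$ test inputs, their Theorem 1 states that

$$\mathrm{FAR}\le\alpha+C_1n_0^{-\frac{\beta_1}{2\beta_1+2}}\sqrt{\log n_0}+C_2n_1^{-\frac{\beta_2}{2\beta_2+2}}\sqrt{\log n_1}.\tag{1}$$

It rests on two assumptions. *Regularity* requires bounded, compactly supported Hölder score densities with exponents $\beta_1,\beta_2\le1$, and a positive lower bound on the test density. *Separation* requires that no backdoored input have a p-value above the threshold $\lambda$ used by the algorithm.

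Separation is the more serious restriction, because the attacker chooses where the backdoored scores fall. Suppose that clean scores are uniform on $[0,1]$, and that 20% of the traffic is backdoored with score density $16(|w-\frac12|-\frac14)_+$. These densities are regular on $[0,1]$, and half of the clean scores lie in a region free of backdoors. Yet with $\lambda=0.9$, SAFER's estimate of the clean proportion tends to $1.44$, and its estimated FAR for accepting everything tends to $-0.44$. It therefore accepts everything, and its FAR tends to $0.2$ for every target $\alpha$.

We introduce **WARD** (**W**eak-detection **A**cceptance **R**ate **D**efense), which keeps SAFER's two stages and changes the quantities they estimate. It searches a family of regions for evidence of an attack, and turns this evidence into the smallest clean proportion compatible with the data. The informative region need not be known, and it need not be free of backdoors.

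Our contributions are as follows:

- **A stronger guarantee under weaker assumptions.** Theorem 1 bounds both FAR and power under weak detection. With separation alone, the error in (1), which is at best $n^{-1/4}\sqrt{\log n}$ for $n=n_0\wedge n_1$, becomes $O(n^{-1/2})$. With $\beta$-Hölder densities and an unknown Borel detector, it becomes $O(n^{-\beta/(2\beta+1)})$.
- **A characterization.** Theorem 2 gives lower bounds for all defenses. Uniform FAR control with vanishing loss of power is possible exactly when the detector family has finite VC dimension. That dimension determines the optimal rate up to logarithmic factors.
- **Consequences for backdoor attacks.** A high attack success rate itself implies weak detection. We also obtain asymptotic control for every irreducible attack, with neither regularity nor separation.

## 2 Related Work

**Controllable Sample Selection** Conformal outlier tests (Bates et al., 2023) and the backdoor detector of Xian et al. (2023) limit errors on clean inputs. Conformal selection (Jin and Candès, 2023) limits the contamination of a selected set, but needs labeled examples of both kinds. To our knowledge, (1) is the strongest published FAR guarantee from clean calibration data alone. It combines the estimator of Storey et al. (2004) with a local false discovery rate rule in the style of Sun and Cai (2007). Nie and Wu (2023) study the role of randomizing over a whole batch, a device we also use.

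**Mixture Proportion Estimation** Blanchard et al. (2010) introduced irreducibility and estimated a mixture proportion by optimizing a probability ratio over VC classes. Our first stage adapts their idea. Scott (2015) and Garg et al. (2021) obtained rates of order $n^{-1/2}$, up to logarithms, when a pure region exists. Zhu et al. (2023) go beyond irreducibility using side information. These works estimate the proportion, whereas we bound the contamination and power of a selected set and prove matching lower bounds. Working with the least favorable compatible model follows the partial identification approach of Horowitz and Manski (1995).

**Lower Bounds** Shi et al. (2026) show that finite VC dimension governs whether a trade-off function can be tested from samples of two distributions, and they also treat approximable classes. Our impossibility argument for infinite VC dimension is of the same kind as theirs. Our bound for general families uses moment matching (Lepski et al., 1999) with Chebyshev polynomials, as in Wu and Yang (2019) and the minimum-effect problem of Carpentier et al. (2021). Our bound without logarithms uses a Cauchy–Schwarz argument related to the constrained risk inequality of Brown and Low (1996).

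## 3 Preliminaries

**Attacker's Goal** The attacker wants triggered inputs to be accepted. Clean inputs have law $P$ on a measurable space $\mathcal X$, which may consist of texts, features or scores. Backdoored inputs have law $P_{\rm poi}$. The test pairs $(x_j,\delta_j)$, $j\le n_1$, are i.i.d., with $\delta_j=1$ for a backdoored input and $\pi=\Pr(\delta_j=0)$. Thus $x_j$ has law

$$Q=\pi P+(1-\pi)P_{\rm poi}.$$

We call $(P,P_{\rm poi},\pi)$ an *instance*.

**Defender's Capability** The defender sees the test inputs and an independent i.i.d. sample of size $n_0$ from $P$. Write $n=n_0\wedge n_1$. The defender sets $\hat\delta_j=0$ to accept $x_j$, possibly at random. As in Hu et al. (2026),

$$\mathrm{FAR}=\mathbb E\left[\frac{\sum_j(1-\hat\delta_j)\delta_j}{1\vee\sum_j(1-\hat\delta_j)}\right],\qquad \mathrm{Power}=\mathbb E\left[\frac{\sum_j(1-\hat\delta_j)(1-\delta_j)}{1\vee\sum_j(1-\delta_j)}\right].$$

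The target FAR is $\alpha\in(0,1)$.

The defender also has a family $\mathcal A$ of measurable regions containing $\emptyset$ and $\mathcal X$. Each region is a detector that declares its members clean. For a fixed $\kappa\in(0,1]$, define the *advantage* of the family against a law $P'$ by

$$D_{\mathcal A}(P,P')=\sup_{A\in\mathcal A}h\big(P(A),P'(A)\big),\qquad h(x,y)=\frac{(x-y)_+}{x\vee\kappa}.\tag{2}$$

For example, $D_{\mathcal A}(P,P_{\rm poi})\ge\gamma$ whenever some $A\in\mathcal A$ has $P(A)\ge\kappa$ and $P_{\rm poi}(A)\le(1-\gamma)P(A)$.

We adopt the usual measurability conventions of VC theory for suprema and maximizers. Logarithms are natural.

## 4 Methodology

WARD takes a margin $\gamma\in(0,1]$ and a working family $\mathcal B\subseteq\mathcal A$ that contains $\emptyset$ and $\mathcal X$ and has VC dimension at most $d$. It also takes a bound $a\ge0$ on the error of replacing $\mathcal A$ by $\mathcal B$. If $\mathcal A$ has finite VC dimension, one can use $\mathcal B=\mathcal A$ and $a=0$. Set

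$$\varepsilon=\sqrt{\frac{d\log(e/\kappa)}{\kappa n}}+\frac a\kappa,\qquad \Delta=\frac\varepsilon\gamma.\tag{3}$$

### 4.1 Uncertainty Quantification

Without separation, $P$ and $Q$ need not determine $\pi$. They do determine

$$\pi_*=\big(1-D_{\mathcal A}(P,Q)/\gamma\big)_+,$$

which is the best available lower bound.

**Lemma 1.** *If $D_{\mathcal A}(P,P_{\rm poi})\ge\gamma$, then $\pi\ge\pi_*$, with equality when $\gamma=1$. Moreover, some instance with advantage at least $\gamma$ has the same $P$ and $Q$ and has clean proportion $\pi_*$.*

The largest contamination of a region $S$ compatible with $P$, $Q$ and $\gamma$ is therefore

$$F(S)=\left(1-\frac{\pi_*P(S)}{Q(S)}\right)_+.$$

Let $\hat P$ and $\hat Q$ be the empirical laws of the two samples. We use the estimates

$$\hat\pi=\left(1-\frac{D_{\mathcal B}(\hat P,\hat Q)}\gamma\right)_+,\quad \hat m(S)=\left(\hat\pi\hat P(S)-\frac\Delta{\hat\pi}\right)_+,\quad \hat F(S)=\left(1-\frac{\hat m(S)}{\hat Q(S)}\right)_+.\tag{4}$$

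We set $\hat m=0$ if $\hat\pi=0$, and we set $F(S)$ or $\hat F(S)$ to zero if its denominator vanishes. The subtracted term in $\hat m$ prevents a small region from appearing clean by chance.

### 4.2 Decision Making

A decision is a pair $(S,\theta)\in\mathcal B\times[0,1]$. With probability $\theta$, using one independent coin for the batch, the defender accepts the test inputs in $S$. Otherwise it accepts nothing. WARD solves

$$\max_{S,\theta}\ \theta\hat P(S)\qquad\text{subject to}\qquad\theta\hat F(S)\le\alpha.\tag{5}$$

For a given $S$, the best choice of $\theta$ is $\vartheta(\hat F(S))$, where $\vartheta(f)=\alpha/(f\vee\alpha)$. A maximizer exists because $\mathcal B$ has finitely many traces on the data.

**Algorithm 1: WARD**

**Require:** the two samples, $\alpha,\kappa,\gamma,\mathcal B,d,a$.

1. Compute $\Delta$ and $\hat\pi$ from (3) and (4).
2. Choose $\hat S\in\mathcal B$ maximizing $\hat P(S)\vartheta(\hat F(S))$.
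3. With probability $\hat\theta=\vartheta(\hat F(\hat S))$, accept the test inputs in $\hat S$. Otherwise accept nothing.

We compare its power with the population version of (5) over the full family:

$$\mathrm{OPT}=\sup_{A\in\mathcal A}P(A)\,\vartheta(F(A)).$$

In particular, $\mathrm{OPT}\ge P(A)$ for every $A\in\mathcal A$ with $F(A)\le\alpha$.

## 5 Theoretical Guarantee

We state the assumptions, then the guarantee, then the lower bounds. All proofs are in Appendix A.

**Assumption 1 (Approximation).** *For every $A\in\mathcal A$ there is $B\in\mathcal B$ with $|P(A)-P(B)|\le a$ and $|Q(A)-Q(B)|\le a$.*

**Assumption 2 (Weak detection).** *$D_{\mathcal A}(P,P_{\rm poi})\ge\gamma$.*

Assumption 1 is automatic when $\mathcal B=\mathcal A$. Separation is a special case of Assumption 2 in which $\gamma=1$ and the region attaining the advantage is known. To cover a misspecified margin as well, define

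$$\xi=(1-\pi/\pi_*)_+,$$

with $\xi=0$ if $\pi_*=0$. By Lemma 1, $\xi=0$ under Assumption 2.

**Theorem 1.** *There is an absolute constant $C$ such that the following hold under Assumption 1, for all $n_0,n_1\ge1$.*

*(a) Every data-dependent decision satisfying the constraint in (5) has*
$$\mathrm{FAR}\le\alpha+2\xi+C\Delta.$$
*In particular, $\mathrm{FAR}\le\alpha+C\Delta$ under Assumption 2.*

*(b) If $p=\pi\wedge\pi_*>0$, then Algorithm 1 has*
$$\mathrm{Power}\ge\mathrm{OPT}-\frac{C\Delta}{\alpha p^2}.$$

The algorithm does not use $C$. Lowering its nominal level by $C\Delta$ removes the excess FAR.

**Corollary 1.** *Under Assumptions 1 and 2, run Algorithm 1 at level $\alpha-C\Delta$, accepting nothing if this level is not positive. Then $\mathrm{FAR}\le\alpha$ and, if $\pi_*>0$, $\mathrm{Power}\ge\mathrm{OPT}-3C\Delta/(\alpha\pi_*^2)$.*

A defense can always lower its FAR by accepting less, so optimality must concern both errors. Define the *risk* of a defense as the smallest $R\ge0$ such that

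- $\mathrm{FAR}\le\alpha+R$ on every instance satisfying Assumption 2, and
- $\mathrm{Power}\ge\mathrm{OPT}-R$ on every such instance with $\pi_*\ge1/2$.

Let $R^*$ be the infimum of the risk over all randomized defenses. If $\mathcal A$ has VC dimension $d$, Theorem 1 gives

$$R^*\le\frac{4C}{\alpha}\sqrt{\frac{d\log(e/\kappa)}{\gamma^2\kappa n}}.\tag{6}$$

**Theorem 2.** *Let $\alpha\le1/4$ and $\kappa\le1/10$. There are $c>0$ and $n_\alpha$, depending only on $\alpha$, such that the following hold.*

*(a) If $\mathcal A$ has infinite VC dimension, then $R^*\ge(1-\alpha)/2$ for all $n_0,n_1$.*

*(b) For each $d\ge2$ there is a family of VC dimension at most $d$ such that, for all $n_0,n_1$,*
$$R^*\ge c\,\min\left\{1,\sqrt{\frac d{\gamma^2\kappa n}}\right\}.$$

*(c) For every family of finite VC dimension $d\ge3$ and all $n\ge n_\alpha$,*
$$R^*\ge\frac c{\log^2n}\min\left\{1,\sqrt{\frac d{\gamma^2\kappa n}}\right\}.$$

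*(d) Let $\mathcal A$ be the Borel subsets of $[0,1]$. Restrict the instances to those where the densities of $P$ and $Q$ take values in $[1/2,2]$ and are $\beta$-Hölder with constant $15$, for some fixed $\beta\in(0,1]$. Then, for all sufficiently large $n$,*
$$R^*\ge c'\,\frac{n^{-\beta/(2\beta+1)}}{\log^2n},\qquad c'=c'(\alpha,\beta,\gamma,\kappa)>0.$$

By (6) and part (a), $R^*\to0$ if and only if $\mathcal A$ has finite VC dimension. By part (b), the dependence of (6) on $d$, $\gamma$ and $n$ cannot be improved. All four parts include the case $\gamma=1$.

## 6 Applications

**Separated Scores** Under the separation assumption of Hu et al., the scores with p-value above $\lambda$ form a half-line with no backdoored mass. Its clean probability is $1-\lambda$ when the clean scores have no atoms. Take $\mathcal A=\mathcal B$ to be the half-lines together with $\emptyset$ and $\mathbb R$, and set $\gamma=1$ and $\kappa=1-\lambda$. Theorem 1 gives excess FAR $O(n^{-1/2})$ without regularity.

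**Smooth Scores without Separation** With Hölder densities, the detector can be any Borel set. After rescaling, scores with compact support lie in $[0,1]$.

**Corollary 2.** *Suppose $P$ and $Q$ have densities on $[0,1]$ that are $\beta$-Hölder with constant $L$, where $\beta\le1$. Suppose Assumption 2 holds for the family of all Borel sets. Let $k=\lceil n^{1/(2\beta+1)}\rceil$, let $\mathcal B$ be the unions of at most $k$ intervals, and set $d=2k$ and $a=(3L+2)k^{-\beta}$. Then Theorem 1 holds with $\xi=0$ and*
$$\Delta\le C(L,\kappa)\,\gamma^{-1}n^{-\beta/(2\beta+1)}.$$

For $\beta_1=\beta_2=\beta$, this improves the exponent in (1), removes its logarithm, and adds a power guarantee. It also drops separation and the lower bound on the test density. It covers the example in Section 1, and Theorem 2(d) shows that its exponent is optimal.

**Effective Single-Target Attacks** Let $\hat y:\mathcal X\to\mathcal Y$ be the victim classifier and $W$ any real-valued scoring function. Let $\mathcal A=\mathcal B$ consist of the regions $\{x:W(x)\le t_{\hat y(x)}\}$, with one threshold $t_y\in[-\infty,\infty]$ for each label.

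**Corollary 3.** *Suppose some unknown label $y^*$ satisfies $P(\hat y=y^*)\le1-\kappa$ and $P_{\rm poi}(\hat y=y^*)\ge s_0>1-\kappa$. Then Assumptions 1 and 2 hold with $d=|\mathcal Y|$, $a=0$ and $\gamma=1-(1-s_0)/\kappa$.*

Here $s_0$ is a lower bound on the attack success rate. A poor scoring function lowers $\mathrm{OPT}$, but it does not affect the FAR guarantee.

**Irreducible Attacks** Following Blanchard et al. (2010), call $P_{\rm poi}$ *irreducible* if there is no $b>0$ with $P_{\rm poi}\ge bP$. The next result is the FAR counterpart of their consistency theorem.

**Corollary 4.** *Let $\mathcal X=\mathbb R$, let $\pi>0$, and let $P_{\rm poi}$ be irreducible. Run Algorithm 1 with $\gamma=1$, $\kappa=n^{-1/3}$, $a=0$, and $\mathcal A=\mathcal B$ the unions of at most $\lceil n^{1/3}\rceil$ intervals, so that $d=2\lceil n^{1/3}\rceil$. As $n\to\infty$,*
$$\limsup\mathrm{FAR}\le\alpha,\qquad\liminf\mathrm{Power}\ge\sup_{A\text{ Borel},\,P(A)>0}P(A)\,\vartheta\!\left(1-\frac{\pi P(A)}{Q(A)}\right).$$

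This covers the Gaussian location models simulated by Hu et al., which violate separation for every $\lambda<1$.

## 7 Conclusion

FAR control from clean calibration data does not require a known region that the attacker avoids. One weak detector in a family of finite VC dimension is enough. WARD then attains nearly the best possible bound on excess FAR and lost power, and the same construction gives the optimal exponent for Hölder scores.

## 8 Limitations

The results concern a modified rule, and we report no experiments. The constants are not optimized, so the rule may be conservative on small samples. Solving (5) may be computationally hard for rich families.

The finite-sample bounds require a valid margin $\gamma$, and Corollary 2 requires known smoothness. The bounds (6) and Theorem 2(c) differ by a factor of order $\sqrt{\log(e/\kappa)}\log^2n$. The benchmark $\mathrm{OPT}$ uses one region, and an oracle that randomizes between two nonempty regions can exceed it (Nie and Wu, 2023).

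## 9 Ethical Considerations

FAR is an average over batches. When $\theta<1$, an accepted batch can have contamination above $\alpha$. An operator who cannot tolerate this should fix $\theta=1$. Theorem 1(a) and the high-probability bound (11) below still apply, although Theorem 1(b) does not. Rejections may also fall unevenly across groups of legitimate users, which our guarantees do not address.

## A Proofs

### A.1 Auxiliary Lemmas

**Lemma 2 (Li et al., 2001).** *There is an absolute constant $c_0$ with the following property. Let $\mathcal B$ have VC dimension at most $d\ge1$, and let $\hat\mu$ be the empirical law of $m$ i.i.d. draws from $\mu$. If $t,\nu,\zeta\in(0,1]$ and*
$$m\nu t^2\ge c_0\big(d\log(e/\nu)+\log(1/\zeta)\big),$$
*then with probability at least $1-\zeta$, we have $|\hat\mu(B)-\mu(B)|\le t(\mu(B)\vee\nu)$ for all $B\in\mathcal B$.*

Their theorem bounds $|\hat\mu-\mu|/(\nu+\hat\mu+\mu)$. A bound of $t/4$ on that ratio implies the form above.

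Let $\hat G(S)=n_1^{-1}\#\{j:x_j\in S,\ \delta_j=0\}$, which has mean $\pi P(S)$. Let $\mathcal E_u$ be the event that, for all $B\in\mathcal B$,

$$|\hat\mu(B)-\mu(B)|\le\varepsilon\sqrt u\,(\mu(B)\vee\kappa)\quad\text{for }(\hat\mu,\mu)=(\hat P,P),\ (\hat Q,Q),\tag{7}$$

$$|\hat\mu(B)-\mu(B)|\le\varepsilon u\,\mu(B)+\varepsilon/8\quad\text{for }(\hat\mu,\mu)=(\hat P,P),\ (\hat G,\pi P).\tag{8}$$

**Lemma 3 (Concentration).** *There is an absolute constant $K\ge1$ such that $\Pr(\mathcal E_u^c)\le4e^{-u/K}$ whenever $K\le u\le1/\varepsilon$.*

*Proof.* Choose $K\ge1\vee16c_0$ so that $u\ge16c_0\log(8eu)$ for all $u\ge K$. Put $V=d\log(e/\kappa)\ge1$ and $\zeta=e^{-u/K}$. By (3), $n\kappa\varepsilon^2\ge V$.

For (7), apply Lemma 2 with $(t,\nu)=(\varepsilon\sqrt u,\kappa)$. Its condition holds because $n\nu t^2\ge Vu\ge c_0(V+u/K)$.

For (8), take $(t,\nu)=(\varepsilon u,1/(8u))$. Then $n\nu t^2\ge du/8\ge c_0(d\log(8eu)+u/K)$. For $\hat G$, apply the lemma to the pairs $(x_j,\delta_j)$ and the sets $B\times\{0\}$, which have the same VC dimension as $\mathcal B$.

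A union bound over the four applications completes the proof. ∎

Integrating the tail shows that, for any $Y\ge0$ and $b>0$,

$$\Pr(Y>bu)\le4e^{-u/K}\ \text{ for all }u\ge K\quad\Longrightarrow\quad\mathbb EY\le(1+4/e)Kb\le3Kb.\tag{9}$$

**Lemma 4 (Estimating $\pi_*$).** *Under Assumption 1, if $1\le u\le1/\varepsilon$, then $|\hat\pi-\pi_*|\le6\Delta\sqrt u$ on $\mathcal E_u$.*

*Proof.* We first show that, for nonnegative $x,y,x',y'$ and $0\le t\le1$,

$$|x'-x|\le t(x\vee\kappa),\quad|y'-y|\le t(y\vee\kappa)\quad\Longrightarrow\quad|h(x',y')-h(x,y)|\le3t.\tag{10}$$

Let $w=x\vee\kappa$ and $w'=x'\vee\kappa$, so $|w'-w|\le tw$. If $y\le x$, then $|y'-y|\le tw$, and the numerators $(x-y)_+$ and $(x'-y')_+$ differ by at most $2tw$. If $y>x$, then $y'\ge x-tw$, because $y\mapsto y-t(y\vee\kappa)$ is nondecreasing. The first numerator is then zero and the second is at most $2tw$. In both cases,
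$$|h(x',y')-h(x,y)|\le2t+h(x',y')\frac{|w'-w|}w\le3t.$$

By (7) and (10), $|D_{\mathcal B}(\hat P,\hat Q)-D_{\mathcal B}(P,Q)|\le3\varepsilon\sqrt u$. By Assumption 1 and (10) with $t=a/\kappa\le\varepsilon$, we have $0\le D_{\mathcal A}(P,Q)-D_{\mathcal B}(P,Q)\le3\varepsilon$. Add these bounds and divide by $\gamma$. ∎

The next two lemmas are used for the lower bounds. For $q\in[\alpha,1/2]$, call a pair $(P,Q)$ *$q$-tight* if $Q$ has a density $r$ with respect to $P$ such that

- $1-\gamma q\le r\le2$, and
- $r=1-\gamma q$ almost everywhere on some $A\in\mathcal A$ with $P(A)\ge\kappa$.

For a given defense, let $T\in[0,1]$ be the fraction of test inputs it rejects, averaged over its internal randomness. Thus $T$ is a function of the observed data.

**Lemma 5 (Tight pairs).** *If the data come from a $q$-tight pair, a defense of risk $R$ satisfies*
$$q-\alpha-R\le\mathbb ET\le4R+4(q-\alpha)/\alpha.$$

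*Proof.* Tightness gives $D_{\mathcal A}(P,Q)=\gamma q$. Set $\pi=1-q$ and $P_{\rm poi}=(Q-\pi P)/q$. This is a probability law because $r\ge1-q$. It has advantage $\gamma$, and $\pi_*=\pi\ge1/2$. Hence both requirements in the definition of risk apply.

At most $n_1$ inputs are accepted, so the FAR is at least $n_1^{-1}$ times the expected number of accepted backdoored inputs. Thus $\alpha+R\ge q-\mathbb ET$, which is the lower bound.

Given the data, $x_j$ is clean with probability $\pi/r(x_j)\ge1/4$. There are at most $n_1$ clean inputs, so $1-\mathrm{Power}\ge\mathbb ET/4$. Since $F(\mathcal X)=q$, we have $\mathrm{OPT}\ge\alpha/q\ge1-(q-\alpha)/\alpha$. Combining these with $\mathrm{Power}\ge\mathrm{OPT}-R$ gives the upper bound. ∎

**Lemma 6 (Priors with matching moments).** *For each integer $J\ge1$ there are $\eta\in[1/(20J^2),1)$ and laws $\Pi_0$ on $[0,1-\eta]$ and $\Pi_1$ on $[0,1]$ with the same first $J$ moments, such that $\Pi_0\{1-\eta\}\ge7/8$ and $\Pi_1\{1\}\ge7/8$.*

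*Proof.* Take $\eta=\tanh^2(1/(4J))\ge1/(20J^2)$. Let $H$ be the Chebyshev polynomial of degree $J$, rescaled to $[0,1-\eta]$. Its extremal points $1-\eta=z_0>\dots>z_J=0$ satisfy $H(z_j)=(-1)^j$. Since $(1+\eta)/(1-\eta)=\cosh(1/(2J))$, we have $H(1)=\cosh(1/2)$.

Put $w_j=\prod_{i\ne j}(1-z_i)/(z_j-z_i)$. By Lagrange interpolation, $\phi(1)=\sum_jw_j\phi(z_j)$ for every polynomial $\phi$ of degree at most $J$. The sign of $w_j$ is $(-1)^j$, and $w_0\ge1$. Taking $\phi=1$ and $\phi=H$ gives $\sum_jw_j=1$ and $\sum_j|w_j|=\cosh(1/2)$.

Let $M=(1+\cosh(1/2))/2<8/7$. Let $\Pi_0$ put mass $w_j/M$ at $z_j$ for even $j$. Let $\Pi_1$ put mass $|w_j|/M$ at $z_j$ for odd $j$, and mass $1/M$ at $1$. Both are probability laws with the stated atoms, and the interpolation identity equates their moments. ∎

### A.2 Proof of Lemma 1

Since $P-Q=(1-\pi)(P-P_{\rm poi})$, definition (2) gives
$$D_{\mathcal A}(P,Q)=(1-\pi)D_{\mathcal A}(P,P_{\rm poi}).$$
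The last factor lies in $[\gamma,1]$, which proves the first claim.

If $\pi_*=1$, the original instance proves the second claim. Otherwise, $P'=(Q-\pi_*P)/(1-\pi_*)$ is a probability law because $\pi_*\le\pi$. It satisfies $D_{\mathcal A}(P,P')=D_{\mathcal A}(P,Q)/(1-\pi_*)\ge\gamma$, so $(P,P',\pi_*)$ is the required instance. ∎

### A.3 Proof of Theorem 1

Fix $u\ge K$ and put $s=u\Delta$. Recall that $a\le\varepsilon\le\Delta$.

**Bounding the FAR.** Let $\mathrm{FAP}(S)=1-\hat G(S)/\hat Q(S)$ be the realized contamination of $S$, with value zero if $\hat Q(S)=0$. Define
$$Z=\sup_{S\in\mathcal B}\big(\mathrm{FAP}(S)-\hat F(S)\big)_+\le1.$$

Put $z=\xi+38s$. Suppose first that $z\le1/2$, which implies $u\le1/\varepsilon$. We claim that on $\mathcal E_u$,
$$\hat G(S)\ge(1-z)\hat m(S)\qquad\text{for all }S\in\mathcal B.$$
This is immediate when $\hat m(S)=0$, so assume $\hat m(S)>0$, and hence $\hat\pi>0$.

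By (8), $\hat P(S)\le(1+s)P(S)+\Delta/8$ and $\hat G(S)\ge(1-s)\pi P(S)-\Delta/8$. Eliminating $P(S)$ gives
$$\hat G(S)\ge(1-2s)\pi\hat P(S)-\Delta/4.$$
Next, $\pi\ge(1-\xi)\pi_*$, and $6\sqrt u\le36u\hat\pi+1/(4\hat\pi)$ by the AM–GM inequality. Lemma 4 therefore gives
$$\pi\ge(1-\xi-36s)\hat\pi-\frac\Delta{4\hat\pi}.$$
Combining the two displays and using $\hat\pi\le1$ and $z\le1/2$,
$$\hat G(S)\ge(1-z)\hat\pi\hat P(S)-\frac\Delta{2\hat\pi}\ge(1-z)\left(\hat\pi\hat P(S)-\frac\Delta{\hat\pi}\right).$$
This proves the claim.

Whenever $\hat Q(S)>0$, the claim implies $\mathrm{FAP}(S)\le1-(1-z)(1-\hat F(S))\le\hat F(S)+z$. Hence $Z\le z$ on $\mathcal E_u$. If instead $z>1/2$, then $Z\le2z$ always. Lemma 3 thus yields

$$\Pr(Z>2\xi+76u\Delta)\le4e^{-u/K}\qquad\text{for all }u\ge K.\tag{11}$$

Applying (9) to $(Z-2\xi)_+$ gives $\mathbb EZ\le2\xi+228K\Delta$. For any feasible data-dependent decision $(S,\theta)$,
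$$\mathrm{FAR}=\mathbb E[\theta\,\mathrm{FAP}(S)]\le\mathbb E[\theta\hat F(S)]+\mathbb EZ\le\alpha+2\xi+228K\Delta.$$

**Bounding the power.** With $0/0=0$, the power of Algorithm 1 is $\mathbb E[\hat\theta\hat G(\hat S)/\hat G(\mathcal X)]$. Let
$$Y=\big(\mathrm{OPT}-\hat\theta\hat G(\hat S)/\hat G(\mathcal X)\big)_+\le1.$$
Suppose first that $12s\le p$, which implies $u\le1/\varepsilon$, and work on $\mathcal E_u$. By Lemma 4, $\hat\pi\ge\pi_*-6s\ge p/2$.

Fix $A\in\mathcal A$ with $x=P(A)>0$, and let $y=Q(A)\ge px$. Let $B$ be its approximation from Assumption 1. By (7), $|\hat P(B)-x|\le2s$ and $|\hat Q(B)-y|\le2s$. Consequently,
$$\hat m(B)\ge\pi_*x-8s-2\Delta/p\ge\pi_*x-10s/p,$$
and
$$\hat F(B)\le\frac{(y+2s-\hat m(B))_+}{y+2s}\le F(A)+\frac{12s}{py}\le F(A)+\frac{12s}{p^2x}.$$
The function $\vartheta$ is nonincreasing, $(1/\alpha)$-Lipschitz and at most one. By the optimality of $\hat S$,
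$$\hat\theta\hat P(\hat S)\ge\hat P(B)\vartheta(\hat F(B))\ge x\,\vartheta(F(A))-\frac{12s}{\alpha p^2}-2s.$$
Taking the supremum over $A$ gives $\hat\theta\hat P(\hat S)\ge\mathrm{OPT}-14s/(\alpha p^2)$.

By (8), $|\hat G-\pi P|\le2s$ on $\mathcal B$, and in particular $\hat G(\mathcal X)>0$. Together with (7), this gives
$$\frac{\hat G(\hat S)}{\hat G(\mathcal X)}\ge\frac{\pi P(\hat S)-2s}{\pi+2s}\ge P(\hat S)-\frac{4s}\pi\ge\hat P(\hat S)-\frac{5s}p.$$
Thus $Y\le19s/(\alpha p^2)$ on $\mathcal E_u$. If $12s>p$, this bound holds trivially. Lemma 3 and (9) now give $\mathbb EY\le57K\Delta/(\alpha p^2)$.

Both parts hold with $C=228K$. ∎

### A.4 Proofs of the Corollaries

**Corollary 1.** Let $\alpha'=\alpha-C\Delta$. The FAR bound follows from Theorem 1(a). The power bound is trivial if $C\Delta>\alpha/2$. Otherwise $\alpha'\ge\alpha/2$, and the benchmark at level $\alpha'$ is at least $(\alpha'/\alpha)\mathrm{OPT}\ge\mathrm{OPT}-C\Delta/\alpha$. Theorem 1(b) loses at most a further $2C\Delta/(\alpha\pi_*^2)$. ∎

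**Corollary 2.** Unions of at most $k$ intervals have VC dimension $2k$, so it suffices to verify Assumption 1 and substitute into (3).

Split $[0,1]$ into equal intervals $I_1,\dots,I_k$. For a Borel set $A$, put $\phi_i=k\,\mathrm{Leb}(A\cap I_i)$. On $I_i$, each density differs from its average by at most $Lk^{-\beta}$. Hence
$$\Big|\mu(A)-\sum_i\phi_i\mu(I_i)\Big|\le Lk^{-\beta}\qquad\text{for }\mu=P,Q.$$
The vectors in $[0,1]^k$ that give the same two sums as $\phi$ form a nonempty polytope. A vertex of this polytope has at most two coordinates outside $\{0,1\}$. Let $B$ be the union of the intervals whose coordinate at this vertex equals one.

Each density is at most $1+L$, so dropping the fractional coordinates changes either sum by at most $2(1+L)/k$. The total error is at most $(3L+2)k^{-\beta}$. ∎

**Corollary 3.** Among any $|\mathcal Y|+1$ inputs, two share a predicted label, say $x$ and $x'$ with $W(x)\le W(x')$. No region contains $x'$ without $x$, so the VC dimension is at most $|\mathcal Y|$. The region $A=\{\hat y\ne y^*\}$ belongs to $\mathcal A$ and has $P(A)\ge\kappa$ and $P_{\rm poi}(A)\le1-s_0$. Its advantage is at least $1-(1-s_0)/\kappa$. ∎

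**Corollary 4.** The stated choices give $\Delta\to0$. For each $b\in(0,1)$, irreducibility provides a Borel set $A$ with $P_{\rm poi}(A)<bP(A)$. Approximating under $P+P_{\rm poi}$, we may take $A$ to be a finite union of intervals. For large $n$, this set belongs to $\mathcal A$ and has $P(A)\ge\kappa$. Hence $D_{\mathcal A}(P,P_{\rm poi})\to1$.

It follows that $\pi_*=1-(1-\pi)D_{\mathcal A}(P,P_{\rm poi})$ is at least $\pi$ and tends to $\pi$. Thus $\xi\to0$ and $p=\pi$. Approximating any Borel set in the same way shows that $\liminf\mathrm{OPT}$ is at least the stated supremum. Theorem 1 gives both conclusions. ∎

### A.5 Proof of Theorem 2

Fix a defense with risk $R$.

**Part (a).** Let $P$ be uniform on a shattered set of $2N$ points. For a subset $H$ of size $N$, let $P_H$ be uniform on $H$. Some region picks out the other $N$ points, so $D_{\mathcal A}(P,P_H)=1$.

Compare two experiments. In the first, the instance is $(P,P_H,1)$ for any fixed $H$, so $Q=P$ and $\pi_*=\mathrm{OPT}=1$. The defense accepts something with probability at least its power, hence at least $1-R$. In the second, $H$ is uniformly random and the instance is $(P,P_H,0)$. The probability of accepting something equals the average FAR, hence is at most $\alpha+R$.

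In each experiment, the test inputs are distinct with probability at least $1-n_1^2/N$. Given that they are distinct, the data have the same law in both experiments. Therefore $1-R\le\alpha+R+n_1^2/N$. Let $N\to\infty$.

**A common construction.** The remaining parts start from a law $P_0$, a set $\Omega$ with $P_0(\Omega)=4\kappa$, and a function $g$ with $|g|\le1$, $g=1$ on $\Omega$, and $\int g\,dP_0=0$. In the discrete constructions, the mass outside $\Omega$ sits at one point $*$, and $g(*)=-4\kappa/(1-4\kappa)$. For $v\in[0,1/4]$, put $Q_0=(1-vg)P_0$.

We perturb the law of the smaller sample. If $n_1\le n_0$, let $\mu_0=Q_0$ and $\sigma=-1$. Otherwise let $\mu_0=P_0$ and $\sigma=1$. On $\Omega$, the law $\mu_0$ is $P_0$ times a constant that is at most one. Given a positive probability density $\ell$ with respect to $\mu_0$, replace $\mu_0$ by $\ell\mu_0$ and keep the other law. The resulting pair $(P,Q)$ has
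$$r=(1-vg)\,\ell^{-\sigma}.$$

Suppose that $\ell^{-\sigma}\le8/5$, and that $\ell^{-\sigma}$ equals its minimum value $f$ on some $A\in\mathcal A$ with $P_0(A)\ge\kappa$ and $A\subseteq\Omega$, all up to null sets. Define $q$ by

$$1-\gamma q=(1-v)f.\tag{12}$$

If $q\in[\alpha,1/2]$, the pair is $q$-tight. Indeed, $r\le2$, and both factors of $r$ are minimal on $A$. Also $P(A)\ge\kappa$: either $P=P_0$, or $\sigma=1$ and $\ell$ is maximal on $A$, hence at least one there.

**Part (b).** Let $N=2^{\lfloor d/2\rfloor-1}$ and $\Omega=\{0,1\}^N$, with $P_0$ uniform within $\Omega$. Put $A_i=\{x\in\Omega:x_i=1\}$ and
$$\mathcal A=\{\emptyset,\mathcal X\}\cup\{A_i\cap A_j:i,j\le N\}.$$
This family has at most $N^2+2\le2^d$ members, so its VC dimension is at most $d$. Set
$$v=\gamma\alpha,\qquad\tau=\min\left\{\frac18,\sqrt{\frac{\log(2N)}{4\gamma^2\kappa n}}\right\},\qquad t=\gamma\tau.$$
Let $\psi_i(x)=2x_i-1$ on $\Omega$ and $\psi_i(*)=0$. Define
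$$\ell_i=1+\sigma t\psi_i,\qquad\ell_{ij}=\ell_i\ell_j/z_{ij},\qquad z_{ij}=\int\ell_i\ell_j\,d\mu_0.$$
Then $z_{ij}=1$ for $i\ne j$, and $1\le z_{ii}\le1+4\kappa t^2$.

Since $t\le1/8$, all these densities satisfy $\ell^{-\sigma}\le8/5$. By (12), $q-\alpha=(1-\gamma\alpha)(1-f)/\gamma$. We obtain three kinds of tight pairs.

- For $\ell=1$, take $A=A_1$. Then $q=\alpha$.
- For $\ell_i$, take $A=A_i$. Here $f$ is $1-t$ or $1/(1+t)$, so $\tau/2\le q-\alpha\le\tau$.
- For $\ell_{ij}$, take $A=A_i\cap A_j$. Here $f$ is $(1-t)^2/z_{ij}$ or $z_{ij}/(1+t)^2$. Both lie in $[1-2t,1]$, so $0\le q-\alpha\le2\tau$.

Write $\mathbb E_0,\mathbb E_i,\mathbb E_{ij}$ for the corresponding expectations. If $R\le\tau/4$, Lemma 5 gives
$$\mathbb E_0T\le4R,\qquad\mathbb E_iT\ge\tau/4,\qquad\mathbb E_{ij}T\le9\tau/\alpha.$$

Let $\Lambda_i$ and $\Lambda_{ij}$ be the likelihood ratios of the full data against the unperturbed pair. They satisfy $\Lambda_i\Lambda_j=z_{ij}^n\Lambda_{ij}$. Moreover $z_{ii}^n\le e^{4\kappa t^2n}\le2N$, so $N^{-2}\sum_{i,j}z_{ij}^n\le3$. With $\bar\Lambda=N^{-1}\sum_i\Lambda_i$, the Cauchy–Schwarz inequality gives
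$$\frac{\tau^2}{16}\le\big(\mathbb E_0[T\bar\Lambda]\big)^2\le\mathbb E_0T\cdot\mathbb E_0[T\bar\Lambda^2]=\mathbb E_0T\cdot\frac1{N^2}\sum_{i,j}z_{ij}^n\,\mathbb E_{ij}T\le\frac{108R\tau}\alpha.$$
Thus $R\ge\alpha\tau/1728$, which also holds if $R>\tau/4$. Since $\log(2N)\ge d/5$, part (b) follows.

For $N=1$, the construction uses only three points and can be placed on any shattered triple. Hence every family of VC dimension at least three satisfies

$$R\ge\frac\alpha{1728}\min\left\{\frac18,\sqrt{\frac{\log2}{4\gamma^2\kappa n}}\right\}.\tag{13}$$

**A moment-matching bound.** Suppose $\Omega$ is split into $k$ cells $\Omega_i$ of equal $P_0$-mass. Suppose each cell carries a function $\psi_i$, vanishing outside it, with
$$|\psi_i|\le1,\qquad\int\psi_i\,dP_0=0,\qquad P_0(\psi_i=1)\ge P_0(\Omega_i)/3.$$
Suppose also that every union of the sets $\{\psi_i=1\}$ belongs to $\mathcal A$, up to null sets. Let $n\ge2$ and
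$$64\log n\le k\le n,\qquad J=\lceil3\log n\rceil,\qquad0<t\le\min\left\{\gamma\alpha,\sqrt{\frac k{32\kappa n}}\right\}.$$
We show that

$$5R\ge\frac t{60\gamma J^2}-\frac3{n^2}.\tag{14}$$

*Step 1: the two mixtures.* Take $\eta,\Pi_0,\Pi_1$ from Lemma 6. For $\omega\in[0,1]^k$, put $\ell_\omega=1+\sigma t\sum_i\omega_i\psi_i$.

The function $f(x)=(1+\sigma tx)^{-\sigma}$ is decreasing and at most $4/3$ on $[-1,1]$. On $[0,1]$, it takes values in $[1-t,1]$ and satisfies $16t/25\le-f'\le t$. Choose $v$ so that $(1-v)f(1-\eta)=1-\gamma\alpha$. Since $t\le\gamma\alpha$, we have $0\le v\le\gamma\alpha$.

For $b=0,1$, let $\mathbb M_b$ be the law of the data when the $\omega_i$ are drawn independently from $\Pi_b$. Call $\omega$ *good* if at least $3k/4$ of its coordinates equal the largest atom of $\Pi_b$. By Hoeffding's inequality, this fails with probability at most $e^{-k/32}\le n^{-2}$.

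For good $\omega$, the minimum of $\ell_\omega^{-\sigma}$ is attained on a union of sets $\{\psi_i=1\}$ with $P_0$-mass at least $\frac34\cdot\frac13\cdot4\kappa=\kappa$. By (12), the pair is $\alpha$-tight when $b=0$. It is $(\alpha+\tau)$-tight when $b=1$, where now
$$\tau=\frac{(1-v)\big(f(1-\eta)-f(1)\big)}\gamma\in\left[\frac{t\eta}{3\gamma},\ \alpha\right].$$
Lemma 5 therefore gives

$$\mathbb E_{\mathbb M_0}T\le4R+n^{-2},\qquad\mathbb E_{\mathbb M_1}T\ge\tau-R-n^{-2}.\tag{15}$$

*Step 2: the mixtures are close.* Condition on the unperturbed sample, on the perturbed observations outside $\Omega$, and on the cell containing each remaining observation. The law of this information does not depend on $\omega$, because $\int\psi_i\,d\mu_0=0$. Given it, observations in different cells are independent under both mixtures.

Suppose cell $i$ contains $y_1,\dots,y_{N_i}$. Their density under $\mathbb M_b$, relative to $\mu_0(\cdot\mid\Omega_i)^{\otimes N_i}$, is
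$$\sum_{I\subseteq\{1,\dots,N_i\}}(\sigma t)^{|I|}\left(\int x^{|I|}\,d\Pi_b(x)\right)\prod_{m\in I}\psi_i(y_m).$$
The products are orthogonal and have $L^2$ norm at most one. Terms with $|I|\le J$ agree for the two priors, and all other moments differ by at most one. The squared $L^2$ distance between the two densities is thus at most $\sum_{j>J}\binom{N_i}jt^{2j}$.

Since $N_i$ is binomial with mean at most $4\kappa n/k$,
$$\mathbb E\binom{N_i}jt^{2j}\le(4\kappa nt^2/k)^j\le8^{-j}.$$
Total variation is subadditive over products and is bounded by this $L^2$ distance. Jensen's inequality then gives
$$\mathrm{TV}(\mathbb M_0,\mathbb M_1)\le k\Big(\sum_{j>J}8^{-j}\Big)^{1/2}\le ke^{-J}\le n^{-2}.$$
Together with (15), this yields $5R\ge\tau-3n^{-2}$. Since $\eta\ge1/(20J^2)$, inequality (14) follows.

**Part (c).** Take $n$ large enough that $n\ge64\log n$, and let $k=\min\{\lfloor(d-1)/2\rfloor,n\}$. Then $k\ge\min\{d/4,n\}$.

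If $k<64\log n$, then $d\le256\log n$, and the claim follows from (13).

Otherwise, take $2k+1$ shattered points. Use one as $*$ and group the others into $k$ cells of two points, each point having mass $2\kappa/k$. Let $\psi_i$ take the values $1$ and $-1$ on cell $i$. Apply (14) with the largest permitted $t$. Then
$$\frac t\gamma=\min\left\{\alpha,\sqrt{\frac k{32\gamma^2\kappa n}}\right\}\ge\min\{\alpha,n^{-1/2}\}.$$
For $n\ge n_\alpha$, the term $3/n^2$ is therefore at most half of the first term in (14). Using $k\ge\min\{d/4,n\}$ and $J\le4\log n$ proves the claim.

**Part (d).** Let $P_0$ be uniform on $[0,1]$ and $\Omega=[0,4\kappa]$. Let $g$ equal $1$ on $[0,0.4]$, equal $-1$ on $[0.6,1]$, and be linear in between. Split $\Omega$ into $k=\lceil n^{1/(2\beta+1)}\rceil$ intervals of length $w=4\kappa/k$.

On the first half of cell $i$, let $\psi_i$ rise linearly from $0$ to $1$ over length $w/12$, stay at $1$ over length $w/3$, and return to $0$ over length $w/12$. On the second half, use the negative of this shape. Put
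$$t=\min\left\{\gamma\alpha,\sqrt{\frac k{32\kappa n}},\,w^\beta\right\}.$$

For every $\omega\in[0,1]^k$, the function $\Psi=\sum_i\omega_i\psi_i$ is bounded by one and $(12/w)$-Lipschitz. Hence $t\Psi$ is $\beta$-Hölder with constant $12$. Also, $vg$ is $\beta$-Hölder with constant $5/2$. The densities of $(P,Q)$ are
$$\big(1+t\Psi,\ 1-vg\big)\quad\text{if }\sigma=1,\qquad\big(1,\ 1-vg-(1-v)t\Psi\big)\quad\text{if }\sigma=-1.$$
They take values in $[1/2,2]$ and have Hölder constant at most $15$. Every instance used in the proof of (14) therefore belongs to the restricted model.

For large $n$, we have $64\log n\le k\le n$, and $t$ is at least a positive constant times $n^{-\beta/(2\beta+1)}$. Inequality (14) completes the proof. ∎
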